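# A Short Proof of Existence and Consistency of Constrained Maximum Likelihood for Mixtures of Gaussian and Uniform Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the existence and consistency theorems of Coretto and Hennig (2011). They concern univariate mixtures of fixed numbers of Gaussian and uniform components, with scale ratios bounded below by a fixed constant. The likelihood attains its maximum if the sample has more distinct points than there are components and zero proportions are admitted. For i.i.d. data from a mixture obeying the constraint, the likelihood ratio is almost surely exponentially small, uniformly outside any neighbourhood of the parameters (degenerate ones included) that represent the true density. Strong consistency up to label switching follows if the true Gaussians are distinct and the true uniform supports are disjoint. Both theorems come from one application of Fatou's lemma to the log-likelihood multiplied by the smallest scale.

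**Keywords:** finite mixtures, strong consistency, Hathaway constraints, upper semicontinuity, noise component

## 1 Introduction

This paper is motivated by a theorem of Coretto and Hennig (2011), called CH below. Starting from the "noise component" of Banfield and Raftery (1993), they considered maximum likelihood (ML) estimation for mixtures of Gaussian and uniform distributions under the scale constraint of Hathaway (1985). Their main result (CH, Theorem 3) is strong consistency, in the form of an exponential bound on the likelihood ratio. They also proved existence of the estimator (CH, Theorem 2).

Two features make the problem awkward. The log-density has no upper bound as the scales shrink, and the uniform components make it discontinuous. In CH these features lead to six lemmas, with separate arguments for existence and for consistency.

Here both theorems are derived from one lemma. If $v$ is the smallest scale of a mixture density $g$, then $g\le 1/v$, and therefore $v\log g\le 1$. So after multiplication by $v$, Fatou's lemma applies along any sequence of parameters. The resulting inequality excludes vanishing and exploding scales and also passes the likelihood to the limit. It needs only upper semicontinuity, which the uniform density on a closed interval has.

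The idea of normalizing a criterion by a function of the parameter is due to Huber (1967). The contribution here is the choice of the smallest scale as a multiplier, and its use along sequences of distributions, so that one short argument does all the work.

Section 2 fixes the model and treats identifiability. Existence and consistency are proved in Sections 3.1 and 3.2. Section 3.3, on which the proofs do not depend, shows that two qualifications left implicit in the statements of CH cannot be dropped. Section 4 concludes.

## 2 Identifiability of Gaussian/uniform mixtures

### 2.1 Model and basic notation

Fix integers $0<q<s$ and a constant $c\in(0,1]$. Put

$$f_j(y)=\frac{\mathbf 1\{|y|\le\sqrt3\}}{\sqrt{12}}\quad (j\le q),\qquad f_j(y)=\frac{e^{-y^2/2}}{\sqrt{2\pi}}\quad(q<j\le s),$$

and $f_j(\pm\infty)=0$. For $\eta=(\pi_j,\mu_j,v_j)_{j\le s}$ let

$$g(x;\eta)=\sum_{j=1}^s\frac{\pi_j}{v_j}\,f_j\Big(\frac{x-\mu_j}{v_j}\Big).\tag{1}$$

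Component $j$ has proportion $\pi_j$, centre $\mu_j$ and scale (standard deviation) $v_j$. For $j\le q$ it is uniform on $[a_j,b_j]=[\mu_j-\sqrt3v_j,\ \mu_j+\sqrt3v_j]$.

The parameter set $\Gamma_c$ of CH is given by

$$\pi_j>0,\qquad\sum_j\pi_j=1,\qquad \mu_j\in\mathbb R,\qquad 0<v_j<\infty,\qquad \min_jv_j\ge c\max_jv_j.$$

Let $\Gamma_c^*$ be the larger set in which $\pi_j=0$ and $\mu_j=\pm\infty$ are also allowed, with the topology of coordinatewise convergence. Scales remain positive and finite. A component with an infinite centre contributes nothing to (1), so $\int g(x;\eta)\,dx\le1$ on $\Gamma_c^*$.

We use two properties of (1). First, each $f_j$ is upper semicontinuous on $[-\infty,\infty]$, so $g$ is jointly upper semicontinuous on $\mathbb R\times\Gamma_c^*$. Second, $f_j(y)\le e^{-y^2/3}$, because $1/\sqrt{12}<1/e$. Writing $v=\min_jv_j$ and using $v\le v_j\le v/c$, we get

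$$\log g(x;\eta)\le-\log v-\frac{c^2d(x,\eta)^2}{3v^2},\qquad d(x,\eta)=\min_j|x-\mu_j|.\tag{2}$$

For a distribution $P$ on $\mathbb R$, let

$$L(\eta,P)=\int\log g(x;\eta)\,dP(x)\in[-\infty,\infty).$$

The log-likelihood of a sample with empirical distribution $\hat P_n$ is $L_n(\eta)=nL(\eta,\hat P_n)$.

### 2.2 Identifiability

Let $\eta^0\in\Gamma_c$ have density $g_0$ and distribution $P_0$, and define

$$C^*=\{\eta\in\Gamma_c^*:\ g(\cdot\,;\eta)=g_0\text{ a.e.}\},\qquad C=C^*\cap\Gamma_c .$$

The identifiability theorem of CH concerns mixing distributions with separated uniform components. In terms of $\eta^0$, this means that

$$\text{the intervals }[a_j^0,b_j^0],\ j\le q,\text{ are disjoint, and the pairs }(\mu_j^0,v_j^0),\ j>q,\text{ are distinct.}\tag{3}$$

The next lemma serves only to describe $C^*$. Its proof combines the jump argument of CH with the tail argument familiar from Teicher (1963).

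**Lemma 1.** *Under (3), $C^*$ consists of the relabellings of $\eta^0$. In particular, $C^*\subset\Gamma_c$.*

*Proof.* Order the true intervals so that $a_1^0<b_1^0<\dots<a_q^0<b_q^0$. If $\eta\in C^*$, then $g(\cdot\,;\eta)$ has the same jumps as $g_0$: upwards at the $a_j^0$ and downwards at the $b_j^0$. Each of its $q$ uniform components supplies at most one jump of each kind, so they use each of these endpoints exactly once. The interval ending at $b_1^0$ must begin at $a_1^0$, and so on. The jump heights determine the proportions.

Hence the Gaussian parts agree as well. Distinct Gaussian densities are linearly independent, since the one with the lexicographically largest pair (scale, centre) dominates the others as $x\to\infty$. So the $s-q$ true Gaussians all occur in $\eta$, with their true proportions. ■

## 3 Maximum likelihood estimation

### 3.1 Existence

Existence is usually proved by showing, one parameter at a time, that the search can be restricted to a compact set. For uniform components, CH add an analysis of the positions of the endpoints among the data. The following lemma replaces these steps. Because it lets the distribution vary, it will also give consistency.

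**Lemma 2.** *Let $P_t\to P$ weakly, where $P$ is not concentrated on $s$ or fewer points. Let $\eta^t\in\Gamma_c^*$ be such that $\lambda_t=L(\eta^t,P_t)$ is bounded below. Then, along a subsequence, $\eta^t\to\eta\in\Gamma_c^*$ and $L(\eta,P)\ge\lim\lambda_t$.*

*Proof.* Pass to a subsequence along which $\lambda_t$ and all coordinates of $\eta^t$ converge in $[-\infty,\infty]$. Write $\lambda=\lim\lambda_t$, and let $w_t=\min_jv_j^t\to w$. The quantile functions of $P_t$ and $P$ are random variables $Y_t\sim P_t$ and $Y\sim P$ on $(0,1)$, with $Y_t\to Y$ almost surely (Billingsley (1995), Theorem 25.6). Define

$$Z_t=w_t\,\big(\log g(Y_t;\eta^t)-\lambda_t\big),$$

so that $\mathrm EZ_t=0$. With $A=\sup_te^{-\lambda_t}<\infty$, inequality (2) gives

$$Z_t\ \le\ w_t\log\frac A{w_t}-\frac{c^2d(Y_t,\eta^t)^2}{3w_t}\ \le\ A.\tag{4}$$

By Fatou's lemma,

$$\mathrm E\limsup_tZ_t\ge0.\tag{5}$$

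If $w=\infty$, then (4) gives $Z_t\to-\infty$ everywhere. If $w=0$, it gives $Z_t\to-\infty$ almost surely on the event that $Y$ is none of the $s$ limiting centres, and this event has positive probability. Both cases contradict (5).

So $0<w<\infty$, and all scales have limits in $[w,w/c]$. Thus $\eta^t\to\eta\in\Gamma_c^*$, and $\lambda\le-\log w$ is finite. Upper semicontinuity now yields

$$\limsup_tZ_t\le w\big(\log g(Y;\eta)-\lambda\big)\quad\text{almost surely}.$$

Take expectations and use (5). ■

**Theorem 1.** *If the sample has at least $s+1$ distinct points, then $L_n$ attains its maximum over $\Gamma_c^*$, at a parameter with finite centres.*

*Proof.* $L_n$ is finite on $\Gamma_c$. Apply Lemma 2 to a maximizing sequence, with $P_t=P=\hat P_n$. Any infinite centre of the limit can be replaced by $0$, since this does not decrease $g$. ■

This is Theorem 2 of CH, whose proof also assumes $s+1$ distinct points and lets the proportions range over $[0,1]$.

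### 3.2 Asymptotic analysis

The classical route to consistency is the finite covering argument of Wald (1949), extended by Kiefer and Wolfowitz (1956) and Redner (1981); Chen (2017) gives a streamlined account. It needs an integrable local upper bound on the log-density, which fails at scale zero. Hathaway (1985) and CH recover such a bound by grouping the observations into blocks of more than $s$ and expanding the joint density.

Other proofs first confine the scales by separate estimates, based on bounds like (2), and then apply a consistency argument on the restricted set. Tanaka (2006) does this for a class that includes the present model, even letting $c$ tend to zero with $n$. See also Liu et al. (2025) for a common scale, and Coretto and Hennig (2025) for elliptical components.

The proof below needs no blocks, no preliminary restriction of the scales, no covering and no uniform law of large numbers for log-densities. The use of almost sure representations to prove consistency in clustering goes back at least to Cuesta and Matrán (1988).

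**Theorem 2.** *Let $X_1,X_2,\dots$ be i.i.d. from $P_0$, where $\eta^0\in\Gamma_c$ is arbitrary. For every open set $N\subset\Gamma_c^*$ containing $C^*$ there is a constant $h\in(0,1)$ such that, almost surely,*

$$\sup_{\eta\in\Gamma_c^*\setminus N}\ \prod_{i=1}^n\frac{g(X_i;\eta)}{g_0(X_i)}<h^n\quad\text{for all sufficiently large }n.\tag{6}$$

*Proof.* The number $\lambda_0=L(\eta^0,P_0)$ is finite, since $\log g_0$ lies between a quadratic polynomial and a constant. Let $\|P-P_0\|$ be the supremum distance between distribution functions. We claim that, for some $\gamma>0$,

$$L(\eta,P)<\lambda_0-\gamma\quad\text{whenever }\eta\in\Gamma_c^*\setminus N\text{ and }\|P-P_0\|\le\gamma.\tag{7}$$

Otherwise, apply Lemma 2 to counterexamples for $\gamma=1/t$. As $N$ is open, this gives an $\eta\notin N$ with $L(\eta,P_0)\ge\lambda_0$. Write $g=g(\cdot\,;\eta)$. Since $g_0>0$ and $\log y\le y-1$,

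$$0\le\int g_0\log\frac g{g_0}\,dx\le\int(g-g_0)\,dx\le0.$$

Equality forces $g=g_0$ almost everywhere. So $\eta\in C^*\subset N$, a contradiction.

By the Glivenko–Cantelli theorem and the strong law of large numbers, almost surely $\|\hat P_n-P_0\|\le\gamma$ and $L(\eta^0,\hat P_n)>\lambda_0-\gamma/2$ for all large $n$. Then (7) gives (6) with $h=e^{-\gamma/2}$. ■

CH express the result through the metric $\delta$ on $\Gamma_c$ that sums the absolute differences of the arctangents of the coordinates, with $(a_j,b_j)$ as coordinates for the uniform components. Let

$$\mathscr N_\varepsilon=\{\eta\in\Gamma_c:\delta(\eta,C)\le\varepsilon\}.$$

(The definition printed in CH asks for closeness to every point of $C$, which for small $\varepsilon$ can leave the set empty. We take the intended meaning.) Their Theorem 3 and its consequence for the estimator read as follows.

**Corollary 1.** *In Theorem 2, suppose that $C^*\subset\Gamma_c$, as holds under (3).*

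*(i) For every $\varepsilon>0$ there is $h(\varepsilon)\in(0,1)$ such that (6) holds almost surely, with $h=h(\varepsilon)$ and the supremum taken over $\Gamma_c\setminus\mathscr N_\varepsilon$.*

*(ii) Almost surely, any maximizers $\hat\eta_n$ of $L_n$ over $\Gamma_c^*$ lie in $\Gamma_c$ for large $n$, and $\delta(\hat\eta_n,C)\to0$. Under (3), $\hat\eta_n$ therefore converges to $\eta^0$ up to relabelling.*

*Proof.* $\Gamma_c$ is open in $\Gamma_c^*$, and $\delta$ induces its topology. So Theorem 2 applies to $N=\{\eta\in\Gamma_c:\delta(\eta,C)<\varepsilon\}$, which gives (i). A maximizer has likelihood ratio at least $1$, and hence eventually lies in $N$. Taking $\varepsilon=1,1/2,1/3,\dots$ and using Lemma 1 gives (ii). ■

If $\eta^0$ satisfies (3), then so does every nearby parameter. Imposing (3) on the estimator thus changes nothing for large $n$.

### 3.3 Necessity of the qualifications

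**Remark 1.** Corollary 1(i) is false whenever $C^*\not\subset\Gamma_c$, for example when two true Gaussians coincide. It therefore covers every case in which the statement of CH is true.

Indeed, any $\eta\in C^*\setminus\Gamma_c$ has a zero proportion, because its density has mass one. The jumps of $g_0$ determine its uniform part, and linear independence determines its Gaussian centres. So all centres and endpoints occurring in $C$ lie in one bounded interval. Move the components of $\eta$ with zero proportion to finite positions beyond this interval, and replace each $\pi_j$ by $(1-u)\pi_j+u/s$. For a fixed small $\varepsilon$ and all small $u>0$, the resulting parameter lies in $\Gamma_c\setminus\mathscr N_\varepsilon$, and its density is at least $(1-u)g_0$ almost everywhere. The supremum in (i) is therefore almost surely at least $1$ for every $n$.

**Remark 2.** Zero proportions must be admitted in Theorem 1. The perturbation just used shows that $L_n$ has the same supremum over $\Gamma_c$ and $\Gamma_c^*$. It therefore suffices to give a sample for which no maximizer lies in $\Gamma_c$.

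Take $s=2$, $q=1$, $c=1$ and the $n=m+1$ points $x_i=i/m$, $0\le i\le m$. Consider maximizers with Gaussian proportion $p$, as $m\to\infty$. They have $L_n\ge0$, the value given by the uniform on $[0,1]$. By Lemma 2, their limit points satisfy $\int_0^1\log g\ge0$, that is, $g=\mathbf 1_{[0,1]}$ almost everywhere. Hence $p\to0$, the uniform support tends to $[0,1]$, and the common scale tends to $1/\sqrt{12}$.

Let $k$ points lie outside the uniform support, and let $m$ be large. The uniform density, summed over the sample, is at most $(n-k)m/(m-k)\le n+k$. The corresponding Gaussian sum $S$ is less than $n$, because $S/n$ is at most $\Pr\{|N(0,1)|\le\sqrt3\}+o(1)$. At the $k$ outside points, $\log g\le-2\le g-2$. Thus

$$0\le L_n\le\sum_i\big(g(x_i)-1\big)-k\le p\,(S-n),$$

which forces $p=0$.

## 4 Conclusion

For univariate Gaussian/uniform mixtures with fixed $s$, $q$ and $c$, existence and consistency of the constrained ML-estimator are two cases of Lemma 2. In the first the distribution is held fixed, and in the second it tends to the true one. The lemma uses only upper semicontinuity and the bound (2), so Gaussian and uniform components need no separate treatment.

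The argument is qualitative and gives no explicit value of $h$. It does not cover constraints that relax with $n$, for which see Tanaka (2006). It concerns global maximizers, and says nothing about whether the EM-algorithm finds one.
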